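# Deconvolution of a mixture under unknown noise: four components are enough in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $Y=X+\epsilon$ in $\mathbb R^D$. The density of $X$ is a mixture, with varying weights, of $m\ge2$ unknown smooth components on a given convex body with smooth, positively curved boundary. The law of $\epsilon$ is ordinary smooth and otherwise unknown. There is no noise sample and no repeated measurement. For generic components and well-conditioned weights, we determine the local minimax rate under the mean integrated squared error. It equals the rate for known noise if and only if $m\ge\min(4,D+1)$. Below this threshold, three components lose exactly one logarithm in the sample size, and two components lose exactly one dimension. One estimator attains these rates without knowing the smoothness of the components or of the noise. Under an anchor condition, the weights may be unknown too.

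**Keywords** Density deconvolution · Unknown noise · Mixture · Minimax approach · Borsuk–Ulam theorem.

## 1 Motivations

Let $D\ge1$ and $m\ge2$. We observe the random vectors of $\mathbb R^D$
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\},\tag{1}$$
where $X_1,\dots,X_n,\epsilon_1,\dots,\epsilon_n$ are independent, the $\epsilon_v$ have a common law $g$, and $X_v$ has the density $\sum_{d=1}^m w_d(v)f_d$. Each $w(v)=(w_d(v))_d$ is a probability vector, which is known except in Theorem 3. Our aim is to estimate $f=(f_1,\dots,f_m)$ when *$g$ is unknown*.

For $D=1$ and known $g$, this is the model of Chesneau (2011). He combined wavelet deconvolution with the coefficients of Maiboroda (1996) and obtained the rate $(z_n/n)^{2s/(2s+2\delta+1)}$, up to a logarithm for his adaptive estimator. Here $s$ is the smoothness of the component, $\delta$ is that of the noise, and $z_n$ depends on the weights. In that work the mixture is an obstacle. We show that it can replace the knowledge of $g$, because all the components are blurred by the same noise.

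Deconvolution with unknown noise usually relies on a noise sample (Neumann 1997; Johannes 2009), on repeated measurements (Delaigle et al. 2008; Capitao-Miniconi et al. 2024), or on a parametric or symmetric noise (Butucea and Matias 2005; Delaigle and Hall 2016). Gassiat et al. (2022) only need the noise to split into two independent blocks. Their rates are logarithmic, over classes that are not restricted to ordinary smooth noise. To our knowledge, no minimax rate has been published for (1) with unknown $g$.

For bounded $z_n$, we prove that the local minimax rate around generic components is $r(n)$, where
$$r(x)=\begin{cases}x^{-2s/(2s+2\delta+D)}&\text{if } m\ge\min(4,D+1),\\[2pt] (x/\ln x)^{-2s/(2s+2\delta+D)}&\text{if } m=3\le D,\\[2pt] x^{-2s/(2s+2\delta+D+1)}&\text{if } m=2\le D.\end{cases}\tag{2}$$
The first line is the minimax rate for known noise.

The three cases have a geometric explanation. At high frequency in a direction $\omega$, the Fourier transform of $f$ is dominated by the two boundary points of the support with normals $\pm\omega$. These points separate signal from noise as long as the components appear there in different proportions. If $m\le D$, the Borsuk–Ulam theorem forces the proportions to agree for some directions, which generically form a set of codimension $m-1$. The variance grows like the inverse square of the distance to this set. This singularity is integrable exactly when $m-1\ge3$.

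Eliminating a common factor by comparing several outputs is the cross-relation idea of Xu et al. (1995). It was developed for discrete images by Harikumar and Bresler (1999), and finite-dimensional error bounds are given by Lee et al. (2018). In one dimension, the underlying operator is related to the continuous resultant of Gohberg and Heinig (1976). Our new ingredients are a sharp stability inequality in every dimension (Proposition 6) and the matching lower bounds.

Section 2 states the assumptions, Section 3 the function classes, and Section 4 the estimator. The results are in Section 5 and the proofs in Section 6.

## 2 Assumptions and notations

**Notations.** We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mathcal Fu(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, with the same notation for measures and distributions. The unit sphere $\mathbb S$ carries its surface measure $d\omega$, which is the counting measure if $D=1$. For $y,y'\in\mathbb C^m$ we set $y\wedge y'=(y_dy'_e-y_ey'_d)_{d<e}$, so that
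$$|y\wedge y'|=|y'|\operatorname{dist}(y,\mathbb Cy').$$

**Assumption on the support.** The components vanish outside a known compact convex body $\Omega$ whose boundary is smooth with positive Gaussian curvature, for instance a ball. If $D=1$, $\Omega$ is an interval. We denote by $x(\omega)$ the point of $\partial\Omega$ with outer normal $\omega$. Functions on $\Omega$ are extended by zero.

**Assumption on $g$.** For some $\delta>0$ and $c_*\in(0,1)$, both unknown, $g$ belongs to the set $\mathcal G$ of probability laws such that
$$|\mathcal Fg(\xi)|\ge c_*\langle\xi\rangle^{-\delta},\qquad\xi\in\mathbb R^D.\tag{3}$$
We assume no moments, centring, symmetry or independence of the coordinates.

**Assumptions on the weights.** The matrix $\Gamma_n=n^{-1}\sum_vw(v)w(v)^\top$ is invertible. Following Maiboroda (1996), we set $a(v)=\Gamma_n^{-1}w(v)$. With $z_n=\operatorname{tr}\Gamma_n^{-1}$, we have
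$$\frac1n\sum_{v=1}^na(v)w(v)^\top=I_m,\qquad\frac1n\sum_{v=1}^n|a(v)|^2=z_n,\qquad|a(v)|\le z_n.\tag{4}$$
We suppose that the effective sample size $\nu=n/z_n$ tends to infinity.

## 3 Sobolev balls and regular components

**Sobolev balls.** Let $\|\cdot\|$ be the $\mathbb L^2$ norm. For a scalar or vector function $u$ on $\Omega$, let $\|u\|_s^2$ be the infimum of $\int\langle\xi\rangle^{2s}|\mathcal FU|^2$ over all extensions $U$ of $u$ to $\mathbb R^D$. This norm is nondecreasing in $s$.

We denote by $W^s(M)$ the set of vectors $f$ of $m$ densities on $\Omega$ with $\|f\|_s\le M$, and we set
$$W^s(M,f^0,\rho)=\{f\in W^s(M):\|f-f^0\|\le\rho\}.$$
As for Besov balls on $[0,1]$, smoothness is measured inside the support, so the components need not vanish on $\partial\Omega$. Throughout, $s\ge s_0=2D+5$.

**Regular components.** For $f\in W^{s_0}(M)$, put
$$F=\sum_{d=1}^mf_d,\qquad P(\omega)=\frac{f(x(\omega))}{F(x(\omega))},\qquad\Delta(\omega)=P(\omega)-P(-\omega),\qquad\sigma=|\Delta|.$$
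The map $\Delta$ is odd and takes its values in $\mathbb H=\{y\in\mathbb R^m:\sum_dy_d=0\}$. We call $f$ *regular* if:

- **(R1)** $F>0$ on $\partial\Omega$;
- **(R2)** the differential of $\Delta:\mathbb S\to\mathbb H$ is onto at every zero of $\Delta$;
- **(R3)** for a set of directions $\omega$ of positive measure, the entire functions $z\mapsto\mathcal Ff_d(z\omega)$, $1\le d\le m$, have no common zero.

If $m>D$, (R2) means that $\Delta$ does not vanish. Condition (R3) excludes a common convolution factor, which could be mistaken for part of the noise. Proposition 1 shows that regular vectors are dense.

## 4 Estimators

**Fourier estimator.** We set
$$\widehat\varphi(\xi)=\frac1n\sum_{v=1}^na(v)e^{-i\xi\cdot Y_v}\in\mathbb C^m.$$
By (4), $\mathbb E\widehat\varphi(\xi)=\mathcal Fg(\xi)\mathcal Ff(\xi)$. Whatever $g$ is, this vector lies on the complex line $\mathbb C\,\mathcal Ff(\xi)$.

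**Accepted candidates.** Let $\Lambda$ be the set of powers of $2$ in $[\ln^3\nu,2\nu]$. For a function $G\ge0$ on $\mathbb R^D$, we call a direction $\omega$ *exceptional* if
$$\max_{\lambda\in\Lambda}\frac1\lambda\int_{-\lambda}^\lambda G^2(t\omega)dt\ge\frac{10}\nu.$$
We call $G$ *negligible* if its exceptional directions have measure less than $\nu^{-3}$. A vector of densities $u$ is *accepted* if $\xi\mapsto\operatorname{dist}(\widehat\varphi(\xi),\mathbb C\,\mathcal Fu(\xi))$ is negligible.

**Adaptive estimator.** Let $\widehat s$ be the largest point of the grid
$$\{s_0+j/\ln\nu:\ j=0,1,\dots,\lfloor\ln^2\nu\rfloor\}$$
such that $W^{\widehat s}(M)$ contains an accepted vector. We define $\widehat f$ as such a vector. If there is none, $\widehat f$ is a fixed element of $W^{s_0}(M)$.

The map $y'\mapsto\operatorname{dist}(y,\mathbb Cy')$ is upper semicontinuous, so acceptance is an open condition in $\mathbb L^2$ by Fatou's lemma. Taking the first accepted term of a fixed dense sequence in each ball therefore makes $\widehat f$ measurable.

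Choosing the smoothest candidate that fits the data is a form of the discrepancy principle of Morozov (1966). The estimator uses $\Omega$, $M$ and the weights. It does not use $g$, $\delta$, $c_*$ or $s$.

## 5 Minimax results

**Theorem 1** *Under the assumptions of Section 2, let $s\ge s_0$ and let $f^0\in W^s(M)$ be regular. There exist $\rho>0$ and $C>0$ such that, for $\nu$ large enough,*
$$\sup_{f\in W^s(M,f^0,\rho)}\ \sup_{g\in\mathcal G}\ \mathbb E\|\widehat f-f\|^2\le C\,r(n/z_n).$$

The proof combines a concentration inequality on lines through the origin with a deterministic stability inequality. By Proposition 1, the rate holds on an open dense subset of $\{f\in W^s(M):\|f\|_s<M\}$. By a finite covering, it holds uniformly on every compact set of regular vectors in $W^s(M)$.

**Theorem 2** *Under the assumptions of Section 2, let $s\ge s_0$ and $\rho>0$. Let $f^0\in W^s(M)$, regular or not, satisfy $\|f^0\|_s<M$. There exists $c>0$ such that the following bounds hold for $n$ large enough, the infima being over all estimators.*

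*(i) For each $d_*\in\{1,\dots,m\}$,*
$$\inf_{\widetilde f}\ \sup_{f\in W^s(M,f^0,\rho)}\ \sup_{g\in\mathcal G}\ \mathbb E\|\widetilde f_{d_*}-f_{d_*}\|^2\ge c\,r(n).$$

*(ii) There is a law $g_0\in\mathcal G$ such that, even if $g=g_0$ is known,*
$$\inf_{\widetilde f}\ \sup_{f\in W^s(M,f^0,\rho)}\ \mathbb E\|\widetilde f-f\|^2\ge c\,(z_n/n)^{2s/(2s+2\delta+D)}.$$

For bounded $z_n$, Theorems 1 and 2 show that (2) is the exact local minimax rate for all $m\ge2$ and $D\ge1$. For $m\ge\min(4,D+1)$, they show that $\widehat f$ has the optimal known-noise rate for all weights, including unbounded $z_n$.

The bound (ii) is attainable for every $m$ when $g$ is known; see the remark after Proposition 6. Thus the two losses in (2) are due to the unknown noise, and they occur in every neighbourhood of every $f^0$.

We now turn to unknown weights, a case left open by Chesneau (2011). Suppose that $\{1,\dots,n\}$ is split into $m$ known groups of sizes $n_j\ge n/B$, for a known constant $B$. Let $\Pi$ be the unknown stochastic matrix whose $j$th row is the mean of $w(v)^\top$ over group $j$.

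We call $f$ *anchored* if, for each $d$, there is an unknown set $A_d\subset\Omega$ with $\int_{A_d}f_d\ge1/B$ on which the other components vanish. Conditions of this type are standard without noise; see Katz-Samuels et al. (2019) and Fan et al. (2026).

**Theorem 3** *There is an estimator $\widetilde f$, using only the observations, the groups, $\Omega$, $M$ and $B$, with the following property. For every $s\ge s_0$ and every regular anchored $f\in W^s(M)$, there exists $C>0$ such that, for $n$ large enough,*
$$\mathbb E\Big(\min_{\tau}\sum_{d=1}^m\|\widetilde f_{\tau(d)}-f_d\|^2\Big)\le C\,r(n),$$
*uniformly over $g\in\mathcal G$ and over the weights with $\|\Pi^{-1}\|_{\rm op}\le B$. The minimum is over permutations.*

**Main conclusion and perspectives.** At the level of rates, $\min(4,D+1)$ generic components replace the knowledge of the noise, and no smaller $m\ge2$ does. We have not treated the following questions:

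- unknown supports, components that all vanish at the boundary, and $s<s_0$ (we have not optimised $s_0$);
- the sharp dependence on an unbounded $z_n$ in the last two cases of (2);
- an efficient algorithm for computing $\widehat f$.

## 6 Proofs

The letters $c$ and $C$ denote positive constants whose values may change. They never depend on $n$, $T$, $t$ or $\omega$ unless this is stated. We set
$$\alpha=\frac{D+1}2,\qquad\beta=\frac{D-1}2,\qquad N=\lfloor D/2\rfloor+2,\qquad\ell=2N+\lceil D/2\rceil.$$
Since $s_0>\ell+D/2$, the set $W^{s_0}(M)$ is compact in $\mathcal C^\ell(\Omega)$. On it, convergence in $\mathbb L^2$ therefore implies convergence in $\mathcal C^\ell$.

For $T\ge e$, let $J(T)$ equal $1$, $\ln T$ and $T$ respectively in the three cases of (2). Then
$$J(T)\,T^{2s+2\delta+D}=x\quad\Longrightarrow\quad T^{-2s}\asymp r(x).\tag{5}$$

### 6.1 Auxiliary results

**Proposition 1** *Every $f\in W^s(M)$ with $\|f\|_s<M$ is a limit, for $\|\cdot\|_s$, of regular vectors whose components are positive on $\Omega$.*

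**Proof of Proposition 1.** Mixing with the uniform density makes the components positive, which gives (R1).

Let $\psi_0$ be a smooth density supported in the interior of $\Omega$. For a small linear map $L:\mathbb R^D\to\mathbb H$, replace $f(x)$ by
$$f(x)+F(x)Lx-\psi_0(x)\int F(y)Ly\,dy.$$
This preserves $F$ and the masses, and it adds $L(x(\omega)-x(-\omega))$ to $\Delta(\omega)$. Since $x(\omega)\ne x(-\omega)$, the new $\Delta$ is a submersion as a function of $(\omega,L)$. By the parametric transversality theorem (Hirsch 1976, Chapter 3), (R2) holds for arbitrarily small $L$. Both (R1) and (R2) survive further small perturbations.

Next let $\psi^b(x)=b^{-D}\psi_0((x-x_0)/b)$, with $x_0$ interior to $\Omega$ and $b>0$ small. Replace $f_2$ by $(1-y)f_2+y\psi^b$, with $y\in(0,1)$. Fix $\omega$. The zeros of $z\mapsto\mathcal Ff_1(z\omega)$ are nonzero and countable. For all but countably many $b$, none of them is a zero of $z\mapsto\mathcal F\psi^b(z\omega)$. For such $b$, each of them is a common zero for at most one $y$.

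The set of $(\omega,b,y)$ that give a common zero is a countable union of compact sets, so Fubini's theorem applies. It gives (R3) for almost every $(b,y)$. We fix a suitable $b$ and take $y$ small. □

The last two perturbations can be confined to any neighbourhood of $\partial\Omega$ on which all the components are positive. Hence regular anchored vectors exist.

**Proposition 2** *For $\nu$ large enough, uniformly in $f\in W^{s_0}(M)$ and $g$, the function $|\widehat\varphi-\mathcal Fg\,\mathcal Ff|$ is negligible with probability at least $1-1/\nu$.*

**Proof of Proposition 2.** We use the following consequence of Klein and Rio (2005).

**Lemma 1 (Talagrand's inequality)** *Let $U_v$ be independent centred variables in a separable Hilbert space, with norms at most $b$. Let $Z=\|\sum_vU_v\|$ and $\varsigma^2=\sup_{\|\phi\|\le1}\sum_v\mathbb E|(U_v,\phi)|^2$. For a universal $C$ and all $x>0$,*
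$$\mathbb P\big(Z\ge2\mathbb EZ+C(\varsigma\sqrt x+bx)\big)\le e^{-x}.$$

Fix $\omega$ and $\lambda\in\Lambda$. Let $U_v$ be the centred version of $t\mapsto n^{-1}a(v)e^{-it\omega\cdot Y_v}$ in $\mathbb L^2([-\lambda,\lambda],\mathbb C^m)$. By (4), $\mathbb EZ\le\sqrt{2\lambda/\nu}$, and we may take $b=2\sqrt{2\lambda}/\nu$.

The density of $\omega\cdot X_v$ is bounded by a constant, hence so is that of $\omega\cdot Y_v$. Plancherel's theorem gives $\varsigma^2\le Cn^{-2}\sum_v|a(v)|^2=C/\nu$.

Take $x=\ln^2\nu$. Since $\lambda\ge\ln^3\nu$, we have $\varsigma\sqrt x+bx=o(\sqrt{\lambda/\nu})$. Therefore $\mathbb P(Z^2\ge10\lambda/\nu)\le e^{-\ln^2\nu}$. The expected measure of the exceptional directions is at most $C(\ln\nu)e^{-\ln^2\nu}$, and Markov's inequality concludes. □

Given $\omega$, we write $h_\pm=\omega\cdot x(\pm\omega)$. The map $x\mapsto\omega\cdot x$ sends $\Omega$ onto $[h_-,h_+]$. The next expansion is classical (see Herz 1962 for indicators). We prove it to keep track of the smoothness needed. Complex powers are principal values.

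**Proposition 3** *For $u\in\mathcal C^\ell(\Omega)$, $\omega\in\mathbb S$ and real $|t|\ge1$,*
$$\mathcal Fu(t\omega)=\sum_\pm e^{-ith_\pm}\sum_{j=0}^{N-1}c_j^\pm(\mp it)^{-\alpha-j}+O\big(\|u\|_{\mathcal C^\ell}|t|^{-\alpha-N}\big).\tag{6}$$
*Here $|c_j^\pm|\le C\|u\|_{\mathcal C^\ell}$ and $c_0^\pm=\kappa(\pm\omega)u(x(\pm\omega))$, where $\kappa$ is a positive continuous function depending only on $\Omega$. In particular,*
$$|\mathcal Fu(\xi)|\le C\|u\|_{\mathcal C^\ell}\langle\xi\rangle^{-\alpha}.\tag{7}$$

**Proof of Proposition 3.** Let $\mathbf n$ be the outer normal. Repeated integration by parts gives
$$\mathcal Fu(t\omega)=-\sum_{j=0}^{2N-1}(it)^{-j-1}\int_{\partial\Omega}(\omega\cdot\mathbf n)\,(\partial_\omega^ju)\,e^{-it\omega\cdot x}dS+O\big(\|u\|_{\mathcal C^\ell}|t|^{-2N}\big).$$
Since $N\ge\alpha$, the remainder is admissible. This proves the case $D=1$, with $\kappa=1$.

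For $D\ge2$, the critical points of $\omega\cdot x$ on $\partial\Omega$ are $x(\pm\omega)$. Use a partition of unity. Away from these points, $\ell-j$ further integrations by parts give a contribution $O(\|u\|_{\mathcal C^\ell}|t|^{-\ell-1})$.

Near $x(\pm\omega)$, Morse's lemma gives coordinates $y\in\mathbb R^{D-1}$ in which $\omega\cdot x=h_\pm\mp|y|^2/2$, with bounds uniform in $\omega$. For a compactly supported amplitude $b$ and $\zeta=\mp it$,
$$\int b(y)e^{-\zeta|y|^2/2}dy=(2\pi\zeta)^{-\beta}\int\mathcal Fb(\eta)e^{-|\eta|^2/(2\zeta)}d\eta.$$
The last exponent is purely imaginary. In the $j$th integral, keep $k=(N-j)_+$ terms of the Taylor series of this exponential. The error is at most $C|t|^{-\beta-k}\|b\|_{\mathcal C^{2k+\lceil D/2\rceil}}$, and $2k+\lceil D/2\rceil\le\ell-j$.

Collecting powers gives (6). The leading term comes from $j=0$, and $\kappa(\omega)$ is $(2\pi)^\beta$ divided by the square root of the curvature at $x(\omega)$. □

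**Proposition 4** *Let $f^0\in W^{s_0}(M)$ satisfy (R1) and (R2). It has a neighbourhood $\mathcal U$ in $W^{s_0}(M)$ such that, uniformly in $f\in\mathcal U$, we have $F\ge c$ on $\partial\Omega$ and*
$$\int_{\mathbb S}(\sigma+1/T)^{-2}d\omega\le CJ(T),\qquad T\ge e.\tag{8}$$
*Moreover, let $K\ge1$ and $E=\{t\omega:|t|\sigma(\omega)>K\}$. For $u\in\mathbb L^2(\Omega)$ and $j\in\{0,1\}$,*
$$\int_{\mathbb R^D}|\mathcal Fu|^2\langle\xi\rangle^{-2j}d\xi\le C_K\int_E|\mathcal Fu|^2\langle\xi\rangle^{-2j}d\xi.\tag{9}$$

**Proof of Proposition 4.** If $m>D$, then $\sigma\ge c$ for $f$ near $f^0$, and (8) follows. If $m\le D$, the $m-1$ coordinates of $\Delta$ can be completed into a chart near each zero. Finitely many such charts suffice, and they persist under small $\mathcal C^1$ perturbations. Hence $\operatorname{mes}\{\sigma\le y\}\le C\min(1,y^{m-1})$. Now (8) follows from
$$\int(\sigma+1/T)^{-2}d\omega=2\int_0^\infty\frac{\operatorname{mes}\{\sigma\le y\}}{(y+1/T)^3}dy.\tag{10}$$

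For (9), we need the following theorem; see Kovrijkine (2001).

**Lemma 2 (Logvinenko–Sereda)** *Suppose that $E\subset\mathbb R^D$ meets every ball of radius $R$ in a set of measure at least $\gamma>0$. If $u\in\mathbb L^2$ is supported in a ball of radius $R'$, then*
$$\int|\mathcal Fu|^2\le C(D,R,R',\gamma)\int_E|\mathcal Fu|^2.$$

We have $E=\{|\Phi|>K\}$, where $\Phi(\xi)=|\xi|\Delta(\xi/|\xi|)$ is Lipschitz. The radial derivative of $\Phi$ is $\Delta$, and its tangential derivative is $d\Delta$. By (R2) they never vanish together. Thus $\|d\Phi(\xi)\|_{\rm op}\ge c_0>0$, while $\|d^2\Phi(\xi)\|\le C/|\xi|$.

Put $R_0=8K/c_0$. For all $|\xi|$ above a fixed bound, Taylor's formula gives a point $\xi'$ with $|\xi'-\xi|=R_0$ and $|\Phi(\xi')-\Phi(\xi)|\ge4K$. At one of these two points $|\Phi|\ge2K$, so a ball of fixed radius around it lies in $E$. The hypothesis of Lemma 2 thus holds for $R$ large enough. This proves (9) for $j=0$.

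For $j=1$, take a nonzero $\phi\in\mathcal C_c^\infty$ and set $\varpi=\langle\cdot\rangle^{-1}\star|\mathcal F\phi|^2$. Then $\varpi\asymp\langle\cdot\rangle^{-1}$, and $\varpi$ is the Fourier transform of a compactly supported distribution. Apply Lemma 2 to the function with transform $\varpi\,\mathcal Fu$. □

We now fix an integer $q\ge1$. For $f\in\mathcal U$, $u\in\mathcal C^\ell(\Omega,\mathbb R^m)$, $T\ge e$ and $\omega\in\mathbb S$, we set $V(t)=\langle t\rangle^\beta\mathcal Fu(t\omega)$. This function is square integrable by (7). We define
$$\mathcal D=\int_{\mathbb R}\frac{\langle t\rangle^{2D}}{\langle t/T\rangle^{2q}}|\mathcal Ff\wedge\mathcal Fu|^2(t\omega)\,dt,\qquad\mathcal R=\int_{\mathbb R}\frac{|V|^2}{\langle t\rangle^{2N}}dt,\qquad\mathcal T=\int_{|t|\ge T}|V|^2dt.$$
The data will control $\mathcal D$. The terms $\mathcal R$ and $\mathcal T$ are low-frequency and high-frequency remainders.

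**Proposition 5** *There exist $K\ge1$, $T_0$ and $C$ with the following property. For all $f,u,\omega$ as above and $T\ge T_0$, there is a function $\zeta\ge0$ such that $\int_{-T}^T\zeta^2\le C(\mathcal D+\mathcal R)$ and*
$$|V(t)|\le\frac{\zeta(t)}{\sigma(\omega)}+C\sqrt{\frac{\mathcal T}T}\qquad\text{whenever }\ \frac K{\sigma(\omega)}<|t|\le T.\tag{11}$$

It is essential that the last term of (11) carries no factor $1/\sigma$.

**Proof of Proposition 5.** *Step 1: the two boundary contributions.* Put
$$\Theta(t)=(1+it)^\beta(1-it)^\alpha e^{it(h_++h_-)},\qquad\tau_\pm(t)=\frac{(1\pm it)^\beta}{\langle t\rangle^\beta}e^{ith_\mp}.$$
Then $|\Theta|=\langle t\rangle^D$ and $|\tau_\pm|=1$. The functions
$$\frac{(1+it)^\beta(1-it)^\alpha}{(1\pm it)^\beta}(\mp it)^{-\alpha-j}$$
are analytic in $1/(it)$ at $0$. Their value there is $\pm1$ for $j=0$, and $0$ for $j\ge1$. Expand them up to order $N-1$ in powers of $(1\pm it)^{-1}$. Then (6) gives, for all real $t$,
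$$\Theta(t)\mathcal Ff(t\omega)=\langle t\rangle^\beta\big(\tau_+S_++\tau_-S_-+O(\langle t\rangle^{-N})\big).$$
Here $S_\pm$ is a vector polynomial in $(1\pm it)^{-1}$ with bounded coefficients, and
$$S_\pm(t)=\pm b_\pm P(\pm\omega)+O(\langle t\rangle^{-1}),\qquad b_\pm=\kappa(\pm\omega)F(x(\pm\omega))\in[c,C].\tag{12}$$
Let $A_\pm=\tau_\pm S_\pm\wedge V$ and $\phi(t)=(1+it/T)^{-q}$. We obtain
$$\int|\phi|^2|A_++A_-|^2dt\le C(\mathcal D+\mathcal R).\tag{13}$$

*Step 2: separation.* The function $e^{ith_-}\mathcal Fu(t\omega)$ is the Fourier transform of a function supported in $[0,\infty)$. Multiplication by a real power of $1+it$ preserves this support, since it acts by convolution with a gamma density followed by a differential operator. Hence $A_+$ is the transform of an $\mathbb L^2$ function supported in $[0,\infty)$, and so is $\phi A_+$. In the same way, $A_-$ is the transform of an $\mathbb L^2$ function supported in $(-\infty,0]$.

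Now $\phi$ is the transform of a multiple of $x^{q-1}e^{-Tx}1_{\{x>0\}}$. On $(0,\infty)$, the inverse transform of $\phi A_-$ is therefore $e^{-Tx}$ times a polynomial of degree less than $q$. The transform of this restriction is $\phi p$, for a vector polynomial $p$ of degree less than $q$.

The functions $\phi(A_--p)$ and $\phi(A_++p)$ are transforms of functions supported on opposite half-lines, so they are orthogonal. By (13),
$$\int_{-2T}^{2T}\big(|A_--p|^2+|A_++p|^2\big)dt\le C(\mathcal D+\mathcal R).\tag{14}$$

*Step 3: the polynomial.* We may suppose that $\sigma=\sigma(\omega)>1/T$, since (11) is void otherwise. On $[T,2T]$, (12) gives
$$A_\pm=\pm b_\pm\tau_\pm P(\omega)\wedge V+O(\sigma|V|).$$
Hence $|b_+\tau_+A_-+b_-\tau_-A_+|\le C\sigma|V|$ there. Together with (14), this yields
$$\int_T^{2T}|b_+\tau_+-b_-\tau_-|^2|p|^2dt\le C(\mathcal D+\mathcal R+\sigma^2\mathcal T).$$
The argument of $\tau_-/\tau_+$ is $(h_+-h_-)t-2\beta\arctan t$, and $h_+-h_-\in[c,C]$. For $T\ge T_0$, its cosine is nonpositive on a subset of $[T,2T]$ of measure at least $T/4$. On this subset, $|b_+\tau_+-b_-\tau_-|\ge b_+\ge c$.

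By Markov's inequality, $|p|^2\le C(\mathcal D+\mathcal R+\sigma^2\mathcal T)/T$ on a subset of measure at least $T/8$. The Remez inequality (Borwein and Erdélyi 1995, Section 5.1) bounds the supremum of a polynomial on an interval by a constant times its supremum on a subset. The constant depends only on the degree and on the proportion occupied by the subset. Thus
$$\sup_{|t|\le2T}|p(t)|^2\le C(\mathcal D+\mathcal R+\sigma^2\mathcal T)/T.\tag{15}$$

*Step 4: inversion.* For probability vectors $y,y'$, we have $y_d-y_d'=\sum_e(y_dy'_e-y_ey'_d)$. Hence $|P(\omega)\wedge P(-\omega)|\ge c\sigma$. By (12), if $K$ is large enough, then $|S_+\wedge S_-|\ge c\sigma$ for $|t|>K/\sigma$.

Decomposing $S_\pm$ along $V$ and orthogonally to it gives
$$|S_+\wedge S_-|\,|V|\le|S_+|\,|S_-\wedge V|+|S_-|\,|S_+\wedge V|.$$
Consequently, for $K/\sigma<|t|\le T$,
$$\sigma|V|\le C\big(|A_--p|+|A_++p|+2|p|\big).$$
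By (14) and (15), the claim holds with $\zeta=C\big(|A_--p|+|A_++p|+\sqrt{(\mathcal D+\mathcal R)/T}\big)$. □

**Proposition 6** *Let $f^0\in W^{s_0}(M)$ be regular. There exist $\rho>0$, $T_1$ and $C$ such that, for all $f\in W^{s_0}(M,f^0,\rho)$, $T\ge T_1$ and $u\in\mathcal C^\ell(\Omega,\mathbb R^m)$ with $\int u=0$,*
$$\|u\|^2\le C\int_{\mathbb S}\Big(J(T)+\frac1{(\sigma+1/T)^2}\Big)\mathcal D\,d\omega+C\int_{|\xi|\ge T}|\mathcal Fu|^2.\tag{16}$$
*The last term may be replaced by $CT^{-2s'}\|u\|_{s'}^2$, uniformly in $s'\in[s_0,s]$.*

**Proof of Proposition 6.** A bar denotes integration over $\mathbb S$, and $\|u\|_*^2=\int|\mathcal Fu|^2\langle\xi\rangle^{-2}d\xi$.

*Step 1: integration of (11).* In the range of (11), we have $\sigma^{-1}\le2(\sigma+1/T)^{-1}$ and $\langle t\rangle^{-1}\le\sigma$. We square (11) and integrate it in $(t,\omega)$ against the weights $1$, $\langle t\rangle^{-2}$ and $\sigma^21_{\{|t|\le L\}}$, where $L\le T$. In the first two cases we add the frequencies $|t|>T$ and apply (9) in polar coordinates. This gives
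$$\|u\|^2\le C\int(\sigma+1/T)^{-2}(\mathcal D+\mathcal R)d\omega+C\overline{\mathcal T},\tag{17}$$
$$\|u\|_*^2\le C\big(\overline{\mathcal D}+\overline{\mathcal R}+\overline{\mathcal T}/T\big),\tag{18}$$
$$\int_{\mathbb S}\int_{K/\sigma<|t|\le L}\sigma^2|V|^2dt\,d\omega\le C\big(\overline{\mathcal D}+\overline{\mathcal R}+L\overline{\mathcal T}/T\big).\tag{19}$$
Pairing $u$ with $e^{-i\xi\cdot x}$ times a fixed cut-off equal to $1$ near $\Omega$ gives $|\mathcal Fu(\xi)|\le C\langle\xi\rangle\|u\|_*$. Since $2N\ge D+3$, it follows that
$$\langle t\rangle^{-2N}|V(t)|^2\le C\langle t\rangle^{-2}\|u\|_*^2,\qquad\sup_\omega\mathcal R\le C\|u\|_*^2.\tag{20}$$

*Step 2: removal of $\mathcal R$.* We claim that, for $\rho$ small and $T_1$ large,
$$\|u\|_*^2\le C\big(\overline{\mathcal D}+\overline{\mathcal T}/T\big).\tag{21}$$
Suppose not. Then there are $f^j\to f^0$, $T_j\to\infty$ and $u^j$ with $\int u^j=0$, $\|u^j\|_*=1$ and $\overline{\mathcal D}_j+\overline{\mathcal T}_j/T_j\to0$. Along a subsequence, $u^j$ converges weakly in $H^{-1}(\mathbb R^D)$ to a distribution $u$ supported in $\Omega$. Then $\mathcal Fu^j\to\mathcal Fu$ pointwise, and $\mathcal Fu(0)=0$.

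By (18), $\overline{\mathcal R}_j\ge c$ for large $j$. By (20) and dominated convergence, $u\ne0$. Fatou's lemma applied to $\overline{\mathcal D}_j$ gives $\mathcal Ff^0\wedge\mathcal Fu=0$.

Apply Fatou's lemma also to (19) with $L$ fixed, and then let $L\to\infty$. The function $\sigma$ associated with $f^0$ is positive almost everywhere. We conclude that $\langle t\rangle^\beta\mathcal Fu(t\omega)\in\mathbb L^2(\mathbb R)$ for almost every $\omega$.

Fix such an $\omega$ with $\sigma(\omega)>0$, in the set given by (R3). There is no common zero on this complex line, so
$$\mathcal Fu(z\omega)=Q(z)\mathcal Ff^0(z\omega)\tag{22}$$
for a scalar entire function $Q$ with $Q(0)=0$. An entire quotient of functions of exponential type is of exponential type (Levin 1996, Lecture 2), and this applies to $Q$.

The vectors $f^0(x(\pm\omega))$ are linearly independent. Thus (6) and the absence of real common zeros give $|\mathcal Ff^0(t\omega)|\ge c_\omega\langle t\rangle^{-\alpha}$. Since $\alpha-1=\beta$, we get $Q(t)/t\in\mathbb L^2(\mathbb R)$. By the Paley–Wiener theorem, $Q$ is the Fourier transform of the distributional derivative $k'$ of a compactly supported $k\in\mathbb L^2(\mathbb R)$.

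Let $F_\omega$ be the image of $\sum_df^0_d$ under $x\mapsto\omega\cdot x$. By (R1), the convex hull of its support is $[h_-,h_+]$. Summing the coordinates of (22) shows that $k'\star F_\omega$ is supported in this same interval. Convex hulls of compact supports add under convolution (Hörmander 1990, Theorem 4.3.3). Hence $k'$ is supported in $\{0\}$. So $k$ is constant on each half-line, and $k=0$.

Thus $\mathcal Fu$ vanishes on a set of positive measure. Being analytic, it vanishes everywhere. This contradicts $u\ne0$ and proves (21).

*Step 3: conclusion.* By (8), (20), (21) and $J(T)\le T$,
$$\int(\sigma+1/T)^{-2}\mathcal R\,d\omega\le CJ(T)\overline{\mathcal D}+C\overline{\mathcal T}.$$
Since $\overline{\mathcal T}\le C\int_{|\xi|\ge T}|\mathcal Fu|^2$, (17) gives (16).

Extension by zero is bounded from $H^{1/4}(\Omega)$ to $H^{1/4}(\mathbb R^D)$ (Lions and Magenes 1972, Chapter 1, Section 11). By interpolation and Young's inequality, for every $\eta>0$,
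$$\begin{aligned}\int_{|\xi|\ge T}|\mathcal Fu|^2&\le CT^{-1/2}\|u\|_{1/4}^2\le C\|u\|^{2-1/(2s')}\big(T^{-s'}\|u\|_{s'}\big)^{1/(2s')}\\&\le\eta\|u\|^2+C_\eta T^{-2s'}\|u\|_{s'}^2.\end{aligned}\tag{23}$$
For small $\eta$, the first term is absorbed by the left side of (16). □

**Remark.** If $g$ is known, fit $\mathcal F\widetilde f$ to $\widehat\varphi/\mathcal Fg$ by least squares on $\{|\xi|\le T\}$, over $\widetilde f\in W^s(M)$. By (3), (4) and (23), the risk is at most $C(T^{2\delta+D}/\nu+T^{-2s})$. Optimising $T$ gives the rate of Theorem 2(ii).

### 6.2 Proofs of the main results

**Proof of Theorem 1.** Fix $q$ with $2q>D+2\delta$, and take $\rho$ from Proposition 6. Let $T$ solve (5) with $x=\nu$. For large $\nu$, we have $2\ln^3\nu\le T\le\nu$. Let $s'$ be the largest grid point not exceeding $s$. Then $T^{-2s'}\le e^2T^{-2s}$.

We work on the event of Proposition 2. The loss is bounded, so the complement contributes at most $C/\nu$ to the risk. Put
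$$G_1=|\widehat\varphi-\mathcal Fg\,\mathcal Ff|,\qquad G_2=\operatorname{dist}(\widehat\varphi,\mathbb C\,\mathcal F\widehat f).$$
Since $\operatorname{dist}(\widehat\varphi,\mathbb C\,\mathcal Ff)\le G_1$, the vector $f$ is accepted. Hence $\widehat s\ge s'$, and $G_2$ is negligible. The error $u=\widehat f-f$ satisfies $\int u=0$, $\|u\|_{s'}\le2M$ and $\mathcal Ff\wedge\mathcal Fu=\mathcal Ff\wedge\mathcal F\widehat f$. Moreover,
$$|\mathcal Fg|\,|\mathcal Ff\wedge\mathcal F\widehat f|\le(G_1+G_2)\,|\mathcal F\widehat f|.$$
By (3) and (7),
$$\langle\xi\rangle^{2D}|\mathcal Ff\wedge\mathcal Fu|^2\le C\min\big(\langle\xi\rangle^{D-1+2\delta}(G_1^2+G_2^2),\ \langle\xi\rangle^{-2}\big).\tag{24}$$

Suppose that $\omega$ is exceptional for neither $G_1$ nor $G_2$. Use the first bound of (24) on the dyadic blocks defined by $\Lambda$, and the second beyond $\max\Lambda\ge\nu$. We get
$$\mathcal D\le\frac C\nu\sum_{\lambda\in\Lambda}\frac{\lambda^{D+2\delta}}{\langle\lambda/T\rangle^{2q}}+\frac C\nu\le C\frac{T^{D+2\delta}}\nu.$$
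The remaining directions have measure at most $2\nu^{-3}$. For them, the second bound of (24) gives $\mathcal D\le C$. Proposition 6 and (8) yield
$$\|u\|^2\le C\Big(J(T)\frac{T^{D+2\delta}}\nu+\frac{T^2}{\nu^3}+T^{-2s'}\Big)\le CT^{-2s}.$$
By (5), this is at most $Cr(\nu)$. □

**Proof of Theorem 2.** By Proposition 1, after decreasing $\rho$, we may suppose that $f^0$ is regular with components positive on $\Omega$. In this proof, $F$, $P$, $\Delta$ and $\sigma$ refer to $f^0$.

*The reference noise.* Let $g_1$ be the density with $\mathcal Fg_1=\langle\xi\rangle^{-\delta}$. It is a gamma variance mixture of Gaussians and has moments of all orders. Let $g_2$ be the density proportional to $\langle x\rangle^{-2D-2}$. It is also a Gaussian scale mixture, so $\mathcal Fg_2>0$. The derivatives of $\mathcal Fg_2$ of order at most $D+1$ are bounded and rapidly decreasing.

The density $g_0=\sqrt{c_*}\,g_1+(1-\sqrt{c_*})g_2$ therefore satisfies, for $|\gamma|\le D+1$,
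$$\mathcal Fg_0\ge\sqrt{c_*}\langle\xi\rangle^{-\delta},\qquad|\partial^\gamma\mathcal Fg_0|\le C\langle\xi\rangle^{-\delta},\qquad g_0\star g_2\le Cg_2,\qquad g_2\le Cg_0.\tag{25}$$

*The perturbations.* Take a small cube $Q_0$ of side $2\pi/L$ in the interior of $\Omega$. Let $\psi$ be the convolution of $1_{Q_0}$ with a narrow smooth density that is positive at $0$. Then $\psi$ is supported in the interior of $\Omega$, $\psi\ge c$ on $Q_0$, and $\mathcal F\psi=0$ on $L\mathbb Z^D\setminus\{0\}$.

Let $I$ be a subset of $L\mathbb Z^D\cap\{T\le|k|\le2T\}$ containing no pair $\{k,-k\}$. For $k\in I$, the function $\psi_k(x)=\psi(x)\cos(k\cdot x)$ has integral zero. For scalars or vectors $y_k$,
$$\Big\|\sum_{k\in I}\psi_ky_k\Big\|^2\ge c\sum_{k\in I}|y_k|^2,\qquad\Big\|\sum_{k\in I}\psi_ky_k\Big\|_s^2\le CT^{2s}\sum_{k\in I}|y_k|^2.\tag{26}$$
The first bound is orthogonality on $Q_0$. The second follows from the Leibniz and Parseval formulas for integer $s$, and then by interpolation.

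We shall choose $y_k\in\mathbb R^m$ with $\sum|y_k|^2\asymp\eta^2T^{-2s}$, where $\eta$ is a small constant, and set
$$f^\theta=f^0+\sum_{k\in I}\theta_k\psi_ky_k,\qquad\theta\in\{0,1\}^I.$$
By the Cauchy–Schwarz inequality,
$$\sum_{k\in I}|y_k|\le CT^{D/2-s}.\tag{27}$$
By (26) and (27), $f^\theta\in W^s(M,f^0,\rho)$ for $\eta$ small and $T$ large.

Each $f^\theta$ will be paired with a noise density $g^\theta\ge g_0/2$. The density of every $Y_v$ is then at least $c\langle x\rangle^{-2D-2}$. Bounding the Kullback divergence by the $\chi^2$ divergence and using Plancherel's theorem, we get, for the laws of the whole sample,
$$\mathrm{KL}(\theta',\theta)\le C\sum_{v=1}^n\big\|w(v)^\top\big(\mathcal Fg^{\theta'}\mathcal Ff^{\theta'}-\mathcal Fg^\theta\mathcal Ff^\theta\big)\big\|_{H^{D+1}(\mathbb R^D)}^2.\tag{28}$$
Suppose that this is at most $1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then Assouad's lemma (Tsybakov 2009, Chapter 2), applied coordinate by coordinate with (26), bounds the minimax risk below by $c\sum_k|y_k|^2$. For the component $d_*$ alone, the bound is $c\sum_ky_{k,d_*}^2$.

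Finally, put $d_k(\xi)=\min(|\xi-k|,|\xi+k|)$. All derivatives of $\mathcal F\psi_k$ decrease faster than any power of $\langle d_k\rangle$, uniformly in $k$. Also, $\langle\xi\rangle^{-\delta}\le CT^{-\delta}\langle d_k\rangle^\delta$. By (25),
$$\max_{|\gamma|\le D+1}|\partial^\gamma\Xi|\le\langle d_k\rangle\quad\Longrightarrow\quad\|\mathcal Fg_0\,\mathcal F\psi_k\,\Xi\|_{H^{D+1}(\mathbb R^D)}\le CT^{-\delta}.\tag{29}$$

*Proof of (ii).* Let $T^{2s+2\delta+D}=\nu$ and take $I$ maximal, so that $|I|\asymp T^D$. Let $\mathbf e$ be a unit eigenvector of $\Gamma_n$ for its smallest eigenvalue, which is at most $m/z_n$. Take $g^\theta=g_0$ and $y_k=\eta T^\delta\nu^{-1/2}\mathbf e$.

We have $\sum_v(w(v)^\top\mathbf e)^2\le m\nu$. By (29) with $\Xi=1$, the right side of (28) is at most $C\eta^2$ for neighbouring $\theta,\theta'$. The risk is therefore at least $cT^{-2s}$, which is (ii).

*Proof of (i).* If $m\ge\min(4,D+1)$, repeat this argument with $n$ in place of $\nu$ and with $\mathbf e$ the $d_*$th basis vector. It remains to treat $m\in\{2,3\}$ with $m\le D$.

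*Step 1: a degenerate direction.* The odd continuous map $\Delta$ sends a sphere of dimension $D-1$ into a space of dimension $m-1\le D-1$. By the Borsuk–Ulam theorem, it vanishes at some $\omega_0$.

We may suppose that the numbers $b_\pm$ of (12) are distinct at $\omega_0$. If they are not, multiply $f^0$ by $1+y\,\omega_0\cdot x$ with $y\ne0$ small, and restore the masses with a smooth function supported in the interior of $\Omega$. This changes $b_+/b_-$ and leaves $P$ unchanged. So (R1) and (R2) still hold, and (R3) is not used below.

By (6), there is a spherical cap $U$ centred at $\omega_0$, smaller than a hemisphere, such that
$$|\mathcal FF(\xi)|\ge c|\xi|^{-\alpha}\qquad\text{for large }|\xi|\text{ with }\xi/|\xi|\in U\cup(-U).\tag{30}$$
Let $U'$ be a smaller concentric cap. Let $I$ be the set of $k\in L\mathbb Z^D$ with $T\le|k|\le2T$ and $k/|k|\in U'$. Put
$$P_k=P(k/|k|),\qquad\sigma_k=\sigma(k/|k|)+1/T.$$
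By (R2), in every fixed cap around $\omega_0$ the set $\{\sigma\le y\}$ has measure at least $cy^{m-1}$ for small $y$. By (8) and (10), the integral of $(\sigma+1/T)^{-2}$ over such a cap is of order $J(T)$. Since $\sigma$ is Lipschitz, $\sigma(\xi/|\xi|)+1/T$ varies by a bounded factor on each lattice cell at distance of order $T$ from the origin. Hence
$$\sum_{k\in I}\sigma_k^{-2}\asymp T^DJ(T).$$
Let $T$ solve (5) with $x=n$, and take
$$y_k=\mu_kP_k,\qquad\mu_k=\frac{\eta T^\delta}{\sigma_k\sqrt n}.$$
The coordinates of $P_k$ are bounded below. Thus $\sum_ky_{k,d_*}^2\asymp\sum_k|y_k|^2\asymp\eta^2T^{-2s}$.

*Step 2: a compensating noise.* Let $\chi(\xi)=\chi_0(\xi/T)$, where $\chi_0$ is real, even, smooth and supported in
$$\{1/2\le|\xi|\le3,\ \xi/|\xi|\in U\cup(-U)\}.$$
We take $\chi_0=1$ on a neighbourhood of the closure of $\{1\le|\xi|\le2,\ \xi/|\xi|\in U'\}$. Applying (7) to $x^\gamma F$ and using (30), we get
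$$|\partial^\gamma(\chi/\mathcal FF)|\le C_\gamma T^\alpha\qquad\text{for every }\gamma.\tag{31}$$
Define
$$H^\theta=\frac\chi{\mathcal FF}\sum_{k\in I}\theta_k\mu_k\mathcal F\psi_k.$$
By (27) and (31), each derivative $\partial^\gamma H^\theta$ has $\mathbb L^1$ and $\mathbb L^\infty$ norms at most $C_\gamma T^{\alpha+D/2-s}\le C_\gamma/T$. Hence $H^\theta=\mathcal Fh^\theta$ for a real function $h^\theta$ with $\int h^\theta=0$ and $|h^\theta|\le Cg_2/T$. We set
$$g^\theta=g_0-g_0\star h^\theta,\qquad\text{so that}\qquad\mathcal Fg^\theta=(1-H^\theta)\mathcal Fg_0.$$
By (25), for large $T$, $g^\theta$ is a density in $\mathcal G$ and $g^\theta\ge g_0/2$.

*Step 3: neighbouring models.* Let $\theta'$ be obtained from $\theta$ by changing $\theta_k$ from $0$ to $1$. Expanding the products gives
$$\mathcal Fg^{\theta'}\mathcal Ff^{\theta'}-\mathcal Fg^\theta\mathcal Ff^\theta=\mu_k\,\mathcal Fg_0\,\mathcal F\psi_k\,\Xi,$$
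where
$$\Xi=(1-\chi)P_k+\frac\chi{\mathcal FF}\mathcal F(FP_k-f^0)-H^\theta P_k-\frac\chi{\mathcal FF}\mathcal F(f^{\theta'}-f^0).$$
We show that $|\partial^\gamma\Xi|\le C\sigma_k\langle d_k\rangle$ for $|\gamma|\le D+1$.

The first term has bounded derivatives and is supported where $d_k\ge cT$, hence where $\sigma_k\langle d_k\rangle\ge c$. The third and fourth terms, with their derivatives, are $O(1/T)$ by (27) and (31).

For the second term, let $\xi\in\operatorname{supp}\chi$ and $\omega=\xi/|\xi|$. One of $\pm\omega$ is within $2d_k(\xi)/T$ of $k/|k|$. Hence, for both signs,
$$|P_k-P(\pm\omega)|\le\sigma(k/|k|)+Cd_k(\xi)/T.$$
Apply (6) to $x^\gamma(FP_k-f^0)$. Its two leading coefficients are bounded by a constant times this quantity, and the other terms are $O(T^{-\alpha-1})$. Therefore
$$|\partial^\gamma\mathcal F(FP_k-f^0)(\xi)|\le CT^{-\alpha}\sigma_k\langle d_k(\xi)\rangle,$$
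and (31) gives the required bound.

By (28) and (29),
$$\mathrm{KL}(\theta',\theta)\le Cn\mu_k^2\sigma_k^2T^{-2\delta}=C\eta^2.$$
For small $\eta$, Assouad's lemma gives the lower bound $cT^{-2s}$. By (5), this proves (i). □

**Proof of Theorem 3.** Put $\bar f=\Pi f\in W^s(\sqrt mM)$. We first check that $\bar f$ is regular. The matrix $\Pi$ is invertible, which preserves (R3). Its column sums are positive, which preserves (R1).

The boundary proportions of $\bar f$ are $\Psi\circ P$, where $\Psi(y)=\Pi y/\sum_j(\Pi y)_j$. On the simplex, $\Psi$ is injective with invertible differential. The zeros of $\Delta$ are thus unchanged, and at these zeros $d\Delta$ becomes $d\Psi\circ d\Delta$. This preserves (R2). As $\Pi$ varies, $\bar f$ therefore ranges over a compact set of regular vectors.

For $v$ in group $j$, let $a(v)$ be $n/n_j$ times the $j$th basis vector, and let $z_n=\sum_jn/n_j\le mB$. Then $\mathbb E\widehat\varphi=\mathcal Fg\,\mathcal F\bar f$, the last two relations of (4) hold, and the densities of the $X_v$ are bounded. The proofs of Proposition 2 and Theorem 1 use nothing else about the weights. So the estimator $\widehat f$, built with radius $\sqrt mM$, satisfies $\mathbb E\|\widehat f-\bar f\|^2\le Cr(n)$, uniformly in $g$ and in the weights.

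Consider the pairs $(\widetilde\Pi,\widetilde f)$ with $\widetilde\Pi$ stochastic, $\|\widetilde\Pi^{-1}\|_{\rm op}\le B$, and $\widetilde f\in W^{s_0}(M)$ anchored. From a countable dense set of such pairs, choose one that minimises $\|\widetilde\Pi\widetilde f-\widehat f\|$ up to $1/n$. Then
$$\eta:=\|\widetilde\Pi\widetilde f-\Pi f\|\le2\|\widehat f-\bar f\|+1/n.$$
With $Q=\widetilde\Pi^{-1}\Pi$, we have $\|\widetilde f-Qf\|\le B\eta$ and $\|f-Q^{-1}\widetilde f\|\le B\eta$. Integrate the first difference over the anchor sets of $f$, and the second over those of $\widetilde f$. This shows that all entries of $Q$ and $Q^{-1}$ are at least $-C\eta$. Both matrices are bounded and their rows sum to one. Hence, for each $d$,
$$1=\sum_eQ_{de}(Q^{-1})_{ed}\le\max_e(Q^{-1})_{ed}+C\eta.$$
Every column of $Q^{-1}$ thus has an entry at least $1-C\eta$. For $\eta$ below a fixed constant, these entries lie in distinct rows, so $Q^{-1}$ is within $C\eta$ of a permutation matrix. The loss is then at most $C\eta^2$. For larger $\eta$, the same bound holds because the loss is bounded. Taking expectations completes the proof. □
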